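# The Parametric Complexity of Global Minimum Cuts with Three or More Criteria

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study global minimum cuts in an undirected graph with $n$ nodes and a fixed number $k$ of nonnegative edge cost functions. We count the cuts that are minimum, with positive cost, for some convex combination of these functions. This number bounds the parametric complexity, which is the number of facets of the optimal value function. Aissi, Mahjoub, McCormick and Queyranne bounded the parametric complexity by $O(n^3)$ for $k=2$, and Karger bounded the number of cuts by $O(n^{k+1})$ for every $k$. We prove the bounds $O(n^2)$ for $k=2$, $O(n^2\log n)$ for $k=3$, and $O(n^{k-1})$ for $k\ge4$. For $k\ge3$ we construct instances with $\Omega(n^{\lceil k/2\rceil})$ facets, so the case of three criteria is settled up to a factor $\log n$. We also prove a bound $O(n^{(1-\gamma)k+2})$, where $\gamma>0$ is a very small absolute constant.

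## 1 Introduction

Let $G=(V,E)$ be an undirected graph with $n\ge2$ nodes and $m$ edges, and let $c^1,\dots,c^k:E\to\mathbb R_+$ be nonnegative cost functions, called *criteria*. An edge *crosses* a set $Z\subseteq V$ if exactly one of its ends lies in $Z$. We write $c^b(Z)$ for the total $c^b$-cost of the edges crossing $Z$. To count each bipartition once, we fix a node $r$ and define a *cut* to be a nonempty subset of $V\setminus\{r\}$. A set $Z$ *dominates* $X$ if $c^b(Z)\le c^b(X)$ for all $b$, with at least one strict inequality. Throughout, $k$ is fixed and implied constants may depend on it.

For $\mu\ge0$ with $\sum_b\mu_b=1$, put $c_\mu=\sum_b\mu_bc^b$, and let $f(\mu)$ be the minimum $c_\mu$-cost of a cut. The function $f$ is concave and piecewise linear. Its number of facets is the *parametric complexity* of the instance. We call a cut $X$ *supported* if $c_\mu(X)=f(\mu)>0$ for some $\mu$. Unless $f$ is identically zero, it is positive whenever $\mu>0$, and then every facet comes from a supported cut.

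The parametric complexity of minimum $s$–$t$ cuts can be exponential already for one parameter (Carstensen [7]). Global cuts behave much better. Mulmuley [16] gave a weakly polynomial bound for $k=2$. Aissi, Mahjoub, McCormick and Queyranne [1, Theorem 1] gave the bound $O(n^3)$ for $k=2$, as well as strongly polynomial bounds for every fixed $k$; see also [2]. Karger [14] showed that there are $O(n^{k+1})$ supported cuts, and gave examples with $\Omega(n^{k/2})$ of them. (We quote the results of [14] as reported in [3,5].) His upper bound is the best we have found in the literature, and it is the one cited in the recent paper [8].

Non-dominated cuts form a related family. Armon and Zwick [4] enumerate them in pseudo-polynomial time. Beideman, Chandrasekaran and Xu [5] show that their number is $O(n^{3k-1})$ and can be $\Omega(n^k)$.

Our main result lowers Karger's exponent by one for $k=2$ and by two for $k\ge3$, apart from a logarithm at $k=3$.

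| Criteria | Earlier upper bound | Supported cuts (Theorem 1) | Lower bound |
|---|---|---|---|
| $k=2$ | $O(n^3)$ | $O(n^2)$ | $\binom n2$ supported cuts (a cycle) |
| $k=3$ | $O(n^4)$ | $O(n^2\log n)$ | $\Omega(n^2)$ facets (Theorem 2) |
| $k\ge4$ | $O(n^{k+1})$ | $O(n^{k-1})$ | $\Omega(n^{\lceil k/2\rceil})$ facets (Theorem 2) |

Theorem 2 improves the earlier lower bound for odd $k$. Theorem 1 also shows that, for $k\ge3$, the worst-case number of supported cuts is polynomially smaller than that of non-dominated cuts. For $k\ge4$ we do not determine the exact exponent.

Section 2 proves the bounds in the table and derives an algorithm for three criteria. Section 3 treats cost coefficients of arbitrary sign, and shows that the exponent $k-1$ can be lowered further when $k$ is very large.

## 2 Complexity and Algorithms for Fixed $k$

### 2.1 An Upper Bound on the Parametric Complexity

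**Theorem 1.** *For a fixed number $k$ of nonnegative criteria, the number of supported cuts is $O(n^2)$ if $k=2$, $O(n^2\log n)$ if $k=3$, and $O(n^{k-1})$ if $k\ge4$. The same bounds hold for the parametric complexity.*

The proof places the cost vectors of the supported cuts in a $k$-dimensional grid of side $O(n)$. The region below them is divided into cubes, and a cube of side $L$ turns out to account for only $O(L^2)$ cuts.

Several ingredients are borrowed. Geometric rounding of costs is used in [2,4,16], and the way we use tree packings is due to Karger [13]. Lemma 1 resembles the edge strength inequality of Benczúr and Karger [6]. The division into cubes is a discrete Whitney decomposition.

We need four standard facts about a nonnegative cost function $c$ with minimum cut value $\lambda$.

* **(F1)** If $\lambda>0$, there are at most $\binom n2$ minimum cuts [9].
* **(F2)** If $\lambda>0$, there is a probability distribution on spanning trees under which each edge $e$ appears with probability at most $2c(e)/\lambda$. This is the fractional form of the tree packing theorem [17]; see [13].
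* **(F3)** For all $X,Y\subseteq V$ we have $c(X\setminus Y)+c(Y\setminus X)\le c(X)+c(Y)$.
* **(F4)** There is a tree on $V$ with edge weights $t$ such that deleting any tree edge $e=uv$ leaves the two sides of a minimum $u$–$v$ cut, of cost $t(e)$ (Gomory and Hu [12]).

Let $T_b$ be a Gomory–Hu tree for $c^b$. For every $\emptyset\ne Z\subsetneq V$,

$$\max_{e\in T_b\text{ crossing }Z}t(e)\ \le\ c^b(Z)\ \le\sum_{e\in T_b\text{ crossing }Z}t(e).\tag{1}$$

The first inequality is immediate. For the second, take an edge of $G$ crossing $Z$. The tree path between its ends contains a tree edge $e$ crossing $Z$, and its cost is counted in $t(e)$.

Let $\mathcal S$ be the set of cuts that are minimum for some strictly positive $\mu$ and have positive cost in at least two criteria. The remaining supported cuts will be easy to handle. Since $\mu>0$, no nonempty proper subset of $V$ dominates a member of $\mathcal S$.

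The *level* of a number $x>0$ is the least integer power of $5/4$ that is at least $x$. The level of $0$ is $0$. Write $y_b(X)$ for the level of $c^b(X)$, and let $\Lambda_b$ be the set of values $y_b(X)$ over all cuts $X$. For positive $s\in\Lambda_b$ define

$$\sigma_b(s)=\sum_{e\in T_b:\ t(e)\le s}\frac{t(e)}s,\qquad \pi_b(s)=\lceil\sigma_b(s)\rceil,$$

and put $\pi_b(0)=1$. We call $\pi_b(s)$ the *mass* of level $s$.

**Lemma 1.** *All masses are positive integers, and $\sum_{s\in\Lambda_b}\pi_b(s)\le10n$ for each $b$.*

*Proof.* If $s=y_b(X)>0$, then (1) gives $\sigma_b(s)\ge c^b(X)/s>4/5$. Hence $1\le\pi_b(s)\le2\sigma_b(s)$. Each of the $n-1$ tree edges contributes at most $\sum_{i\ge0}(4/5)^i=5$ to $\sum_s\sigma_b(s)$. The total mass is therefore at most $1+10(n-1)$. □

The next lemma is the main step. It bounds the number of cuts in a box of levels in terms of only the two heaviest sides of the box.

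**Lemma 2.** *For each $b$, let $J_b$ be a nonempty set of consecutive elements of $\Lambda_b$, with total mass $M_b$. Suppose that some $X_0\in\mathcal S$ satisfies $y_b(X_0)\ge\max J_b$ for all $b$. Number the criteria so that $M_1\ge M_2\ge\dots\ge M_k$. Then the family*

$$\mathcal X=\{X\in\mathcal S:\ y_b(X)\in J_b\text{ for all }b\}$$

*has $O(M_1M_2)$ members.*

*Proof.* Assume $\mathcal X\ne\emptyset$. Call two nodes equivalent if no member of $\mathcal X$ separates them, and call the equivalence classes *atoms*. Let $h\ge2$ be the number of atoms. Put $\ell_b=\min J_b$, and for $e\in T_b$ define

$$\omega_b(e)=\begin{cases}0&\text{if }t(e)=0,\\ t(e)/\ell_b&\text{if }0<t(e)\le\ell_b,\\ 1&\text{if }t(e)>\ell_b.\end{cases}$$

For an atom $A$, let $w_b(A)$ be the sum of $\omega_b(e)$ over the edges of $T_b$ crossing $A$. Extend $w_b$ additively to unions of atoms.

**Claim 1.** $w_b(V)\le\frac52M_b$.

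*Proof.* An edge of $T_b$ between different atoms crosses some member of $\mathcal X$, so its weight is at most $\max J_b$ by (1). The edges with $t(e)\le\ell_b$ have total $\omega_b$-value at most $\pi_b(\ell_b)$. The weight of any other edge between atoms is the cost of a cut, so its level $s$ lies in $J_b\setminus\{\ell_b\}$. Each edge of level $s$ contributes more than $4/5$ to $\sigma_b(s)$, so there are at most $\frac54\pi_b(s)$ of them. Finally, every edge between atoms is counted twice in $w_b(V)$. ■

**Claim 2.** Let $Z$ be a union of atoms with $w_b(Z)<4/5$, and let $X\in\mathcal X$. Then $c^b(Z)\le c^b(X)$, and the inequality is strict if $c^b(X)>0$.

*Proof.* Every edge of $T_b$ crossing $Z$ has $\omega_b(e)<1$, and so $t(e)=\ell_b\,\omega_b(e)$. By (1),

$$c^b(Z)\le\ell_b\,w_b(Z)\le\tfrac45\,y_b(X).$$

The right side is zero if $c^b(X)=0$, and is less than $c^b(X)$ otherwise. ■

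No atom dominates a member of $\mathcal X$. By Claim 2, every atom $A$ therefore has $w_b(A)\ge4/5$ for some $b$. Claim 1 now gives

$$h\le\tfrac54\sum_bw_b(V)=O(M_1).\tag{2}$$

Put $w=w_2+\dots+w_k$, leaving out the first criterion. Then $w(V)=O(M_2)$.

**Claim 3.** If $X,Y\in\mathcal X$ and $w(X\triangle Y)<4/5$, then $X\subseteq Y$ or $Y\subseteq X$.

*Proof.* Otherwise $X\setminus Y$ and $Y\setminus X$ are both cuts. By Claim 2, $c^b(X\setminus Y)\le c^b(X)$ for all $b\ge2$. One of these inequalities is strict, because $X$ has two positive costs. Since $X$ is not dominated, $c^1(X\setminus Y)>c^1(X)$. By symmetry $c^1(Y\setminus X)>c^1(Y)$. The sum of these two inequalities contradicts (F3). ■

**Claim 4.** There is a tree $T$ on the set of atoms such that at least a quarter of the members of $\mathcal X$ are crossed by at most two edges of $T$.

*Proof.* Let $X_0$ be minimum for $\mu>0$, and put $\lambda=c_\mu(X_0)>0$. Every $X\in\mathcal X$ has $c^b(X)\le y_b(X_0)\le\frac54c^b(X_0)$ for all $b$, so $c_\mu(X)\le\frac54\lambda$. Contract each atom. The minimum $c_\mu$-cost of a cut remains at least $\lambda$. In a random tree given by (F2), the number of edges crossing $X$ is always at least $1$ and has mean at most $5/2$. It is thus at most $2$ with probability at least $1/4$. Averaging over $\mathcal X$ proves the claim. ■

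Root $T$ at the atom containing $r$. For $e\in T$, let $D_e$ be the union of the atoms below $e$. A member of $\mathcal X$ crossed only by $e$ equals $D_e$, so there are at most $h-1$ members crossed by a single edge. A member crossed by exactly two edges $e,e'$ equals $D_e\triangle D_{e'}$.

List the atoms in preorder, so that every $D_e$ is an interval of the list. Scan the list while keeping a running sum of $w$. Whenever the sum reaches $1/5$ or more, mark the current atom and reset the sum to zero. This marks $p\le5w(V)$ atoms, and every interval of unmarked atoms has $w$-value less than $1/5$.

Put two edges of $T$ in the same *class* if their sets $D_e$ contain the same marked atoms. The sets $D_e$ form a laminar family, and a laminar family on $p$ points has at most $2p+1$ members. So the number of classes is $q\le2p+1=O(M_2)$. If $e$ and $e'$ are in the same class, then $D_e\triangle D_{e'}$ is a union of at most two unmarked intervals, and so $w(D_e\triangle D_{e'})<2/5$.

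Fix two classes $C,C'$, possibly equal. Consider the members of $\mathcal X$ of the form $D_e\triangle D_{e'}$ with $e\in C$ and $e'\in C'$. The symmetric difference of any two of them has $w$-value less than $4/5$. By Claim 3 they form a chain under inclusion. Each is a nonempty union of some of the $|C\cup C'|$ non-root components of $T-(C\cup C')$. Hence the chain has at most $|C\cup C'|$ members.

Summing over unordered pairs of classes gives $q(h-1)$. By Claim 4 and (2),

$$|\mathcal X|\le4(q+1)(h-1)=O(M_1M_2).\qquad\square$$

*Proof (of Theorem 1).* We first bound $|\mathcal S|$. Let $N$ be the least power of two with $N\ge10n$. By Lemma 1, for each $b$ we can assign to the levels $s\in\Lambda_b$, in increasing order, adjacent disjoint intervals $I_b(s)\subseteq\{1,\dots,N\}$ with $|I_b(s)|=\pi_b(s)$. To $X\in\mathcal S$ associate the box

$$R(X)=\prod_{b=1}^kI_b(y_b(X)).$$

Let $\mathcal D$ be the set of points of $\{1,\dots,N\}^k$ that are coordinatewise at most some point of some $R(X)$.

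A *dyadic cube* of side $L$, where $L\le N$ is a power of two, is a product of $k$ intervals of the form $\{iL+1,\dots,(i+1)L\}$. The maximal dyadic cubes contained in $\mathcal D$ form a partition $\mathcal Q$ of $\mathcal D$. Since $R(X)\subseteq\mathcal D$, we have

$$|\mathcal S|=\sum_{Q\in\mathcal Q}\phi(Q),\qquad\text{where }\ \phi(Q)=\sum_{X\in\mathcal S}\frac{|R(X)\cap Q|}{|R(X)|}.\tag{3}$$

**Claim 5.** $\mathcal Q$ contains $O((N/L)^{k-1})$ cubes of side $L$.

*Proof.* We may assume $L<N$. Each such cube lies in a dyadic cube of side $2L$, its parent. The smallest point of the parent is in $\mathcal D$, and by maximality its largest point is not. Two parents cannot differ by a translation in the direction $(1,\dots,1)$. Indeed, the largest point of the lower one would lie below the smallest point of the upper one, and so would belong to $\mathcal D$. Thus each diagonal of the grid of cubes of side $2L$ holds at most one parent. There are at most $k(N/(2L))^{k-1}$ diagonals, and each parent has $2^k$ children. ■

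**Claim 6.** If $Q\in\mathcal Q$ has side $L$, then $\phi(Q)=O(L^2)$.

*Proof.* The levels $s$ for which $I_b(s)$ meets the $b$-th side of $Q$ are consecutive in $\Lambda_b$. Divide them into at most three nonempty groups: the first level, the last level, and the levels in between. The group in between has mass at most $L$.

Choose one group $J_b$ for each $b$, and let $M_b$ be its mass. There are at most $3^k$ choices. The largest point of $Q$ lies below a point of some $R(X_0)$, so $X_0$ satisfies the hypothesis of Lemma 2. With the numbering of that lemma, $O(M_1M_2)$ members of $\mathcal S$ have their levels in the chosen groups. Each $J_b$ is a single level or has $M_b\le L$. Each of these cuts therefore satisfies

$$\frac{|R(X)\cap Q|}{|R(X)|}\le\prod_b\min\Bigl\{1,\frac L{M_b}\Bigr\}\le\frac{L^2}{M_1M_2}.$$

So every choice of groups contributes $O(L^2)$ to $\phi(Q)$. ■

By (3) and Claims 5 and 6,

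$$|\mathcal S|=O\Bigl(N^{k-1}\sum_{L=1,2,4,\dots,N}L^{3-k}\Bigr).$$

The sum is $O(N)$ for $k=2$, $O(\log N)$ for $k=3$, and $O(1)$ for $k\ge4$. This gives the stated bounds for $|\mathcal S|$.

Next fix $b$, and consider the cuts that are minimum for some $\mu>0$ and whose only positive cost is $c^b$. None of them dominates another, so they all have the same cost vector. They are then all minimum for one $\mu>0$, and by (F1) there are at most $\binom n2$ of them.

Finally, a cut supported by a vector $\mu$ with zero entries is supported by a strictly positive vector once the unused criteria are deleted. We apply the above to each of the $2^k-1$ nonempty sets of criteria, using only (F1) for a single criterion. The bounds increase with $k$, so the theorem follows. □

### 2.2 A Lower Bound on the Parametric Complexity

A cycle with equal costs has $\binom n2$ supported cuts but only one facet. We now construct instances with many facets. Parallel paths with criteria of their own are a known device for such lower bounds; compare [5,14]. The additional idea here is to couple two of the paths by light edges, so that one more criterion yields one more factor of order $n$.

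**Theorem 2.** *Let $k\ge3$ and $q\ge1$. There is a graph with $\lceil k/2\rceil q+2$ nodes and $k$ nonnegative criteria whose parametric complexity is at least $q^{\lceil k/2\rceil}$.*

*Proof.* Put $p=\lceil k/2\rceil-1$, $K=3p+1$, $B=2Kq$, and $H_j=B+B^2+\dots+B^j$. Then $B^j\le H_j\le2B^j$ for $j\ge1$.

Join a node $r'$ to $r$ by internally disjoint paths $P_0,\dots,P_p$, each with $q$ inner nodes. Number the edges of each path $0,\dots,q$, starting at $r'$. Let $u_1,\dots,u_q$ and $v_1,\dots,v_q$ be the inner nodes of $P_0$ and $P_1$, listed from $r'$. For a small $\varepsilon>0$, assign costs as follows; all other costs are zero.

* For $1\le g\le p$, edge $j$ of $P_g$ has $c^{2g-1}=B^j$ and $c^{2g}=B^{-j}$.
* Edge $i$ of $P_0$ has $c^k=K-\varepsilon iH_q$ and $c^2=\varepsilon i^2$.
* For all $1\le a,b\le q$ there is an additional edge $u_av_b$, with $c^k=\varepsilon B^b$.

For $\mathbf j=(j_1,\dots,j_p)\in\{1,\dots,q\}^p$ and $0\le i\le q$, let $X(i,\mathbf j)$ be the cut whose crossing path edges are edge $i$ of $P_0$ and edge $j_g$ of each $P_g$. Then

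$$c^k(X(i,\mathbf j))=K-\varepsilon iH_q+\varepsilon\bigl(i(H_q-H_{j_1})+(q-i)H_{j_1}\bigr)=K+\varepsilon(q-2i)H_{j_1}.\tag{4}$$

Fix $\mathbf j$ and $i^*\in\{1,\dots,q\}$. Put $\mu_{2g-1}=B^{-j_g}$ and $\mu_{2g}=H_{j_g}/i^*$ for $1\le g\le p$, and set the remaining multipliers to $1$. Normalizing $\mu$ would not change the minimum cuts.

Suppose first that $\varepsilon=0$. Every edge of $P_0$ has $c_\mu$-cost $K$. For $g\ge1$, edge $j_g$ of $P_g$ costs at most $3$, and every other edge of $P_g$ costs at least $B/q=2K$. Hence each cut $X(i,\mathbf j)$ costs at most $K+3p=2K-1$.

Conversely, a cut of cost less than $2K$ is crossed by at most one edge of each path, and on $P_g$ with $g\ge1$ this can only be edge $j_g$. If the cut did not contain $r'$, each path would cross it an even number of times, hence never. This is impossible, because the paths connect all nodes. So the cut is one of the $X(i,\mathbf j)$.

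There are finitely many pairs $(i^*,\mathbf j)$. We can therefore choose $\varepsilon>0$ so small that all costs are nonnegative and, for every pair, all minimum cuts are still of the form $X(i,\mathbf j)$. By (4), the part of $c_\mu(X(i,\mathbf j))$ that depends on $i$ is

$$\varepsilon\bigl(\mu_2i^2-2iH_{j_1}\bigr)=\varepsilon\mu_2\bigl((i-i^*)^2-(i^*)^2\bigr).$$

Thus $X(i^*,\mathbf j)$ is the unique minimum cut at $\mu$, and hence in a neighborhood of $\mu$. These $q^{p+1}$ cuts give distinct facets. □

**Corollary 1.** *For three nonnegative criteria, the worst-case parametric complexity is $\Omega(n^2)$ and $O(n^2\log n)$.*

### 2.3 An Efficient Algorithm for $f$ When $k=3$

For three criteria, Karger [14] computes $f$ in randomized time $O(n^6\log n)$. Theorem 1 gives a better bound for the classical outer approximation method [10,11].

**Proposition 1.** *For three nonnegative criteria, the function $f$, together with a cut for each facet, can be computed deterministically with $O(mn^3\log n+n^4\log^2n)$ arithmetic operations.*

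*Proof.* If the edges with a nonzero cost vector do not connect $V$, then $f=0$. Assume that they do. A *test* at $\mu$ finds a cut minimizing the pair $(c_\mu,\ c^1+c^2+c^3)$ lexicographically. This takes $O(mn+n^2\log n)$ operations by the algorithm of [18], run on pairs. The cut found is minimum for a strictly positive perturbation of $\mu$, so it is supported.

Start with one test at an arbitrary point. Maintain the lower envelope $g\ge f$, over the simplex, of the cost functions of the cuts found so far. While $g$ has an untested vertex $\mu$, including those on the boundary of the simplex, test it. If $f(\mu)<g(\mu)$, add the cut found to the envelope. At termination $f=g$ at all vertices of $g$, so $f=g$ everywhere by concavity.

A test with $f(\mu)<g(\mu)$ finds a new supported cut. If a test gives $f(\mu)=g(\mu)$, then $(\mu,g(\mu))$ is an extreme point of the region below $g$ and lies in the smaller region below $f$. It is therefore a vertex of $f$. By Euler's formula, the number of vertices of $f$ is linear in its number of facets. Theorem 1 thus bounds the number of tests by $O(n^2\log n)$. Each update intersects a three-dimensional polyhedron of size $O(n^2\log n)$ with a halfspace, which takes linear time. □

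## 3 Extensions

### 3.1 Cost Coefficients of Arbitrary Sign

Suppose that each edge cost is an affine function of $d$ parameters, with coefficients of either sign. For costs that are positive on a box, the parametric complexity over that box is bounded by $O(m^{d+1}n^2\log^dn)$ in [1, Theorem 3]. The reduction below gives $O(n^{d+2})$ when combined with [14]. Theorem 1 improves both bounds.

**Corollary 2.** *Fix $d$, and suppose that all edge costs are affine and nonnegative on a box in $\mathbb R^d$. The parametric complexity over the box is $O(n^2)$ for $d=1$, $O(n^2\log n)$ for $d=2$, and $O(n^d)$ for $d\ge3$.*

*Proof.* Triangulate the box into $d!$ simplices. On each simplex the costs are convex combinations of the $d+1$ nonnegative cost functions at its vertices. Apply Theorem 1 with $k=d+1$. □

### 3.2 Parametric Complexity with Many Criteria

We finally show that the coefficient of $k$ in the exponent can be taken below $1$. Our constant is about $2^{-203}$, so this improves on Theorem 1 only for extremely large $k$.

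**Theorem 3.** *There is an absolute constant $\gamma>0$ such that, for every fixed number $k$ of nonnegative criteria, the number of supported cuts is $O(n^{(1-\gamma)k+2})$.*

A *list system* consists of a finite node set and $k$ ordered lists of edges on it; loops and parallel edges are allowed. For a vector $p=(p_1,\dots,p_k)$ of prefix lengths, let $G(p)$ be the graph formed by the first $p_b$ edges of each list $b$. A bipartition of the nodes is *generated* if its two parts are the components of some $G(p)$. Let $\beta(\ell)$ be the largest number of bipartitions generated by a system whose lists all have fewer than $\ell$ edges. Clearly $\beta$ is nondecreasing and $\beta(\ell)\le\ell^k$.

The reduction of Theorem 3 to a bound on $\beta$ is Karger's interleaving argument [14]. The new step is the following lemma.

**Lemma 3.** *Define $\gamma>0$ by $64^{-\gamma}=(1-64^{-32})^{10/4096}$. Then $\beta(\ell)=O(\ell^{(1-\gamma)k})$.*

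*Proof.* It suffices to show that, for every integer $d\ge1$,

$$\beta(64d)\le64^{(1-\gamma)k}\,\beta(d)+k.\tag{5}$$

Take a system with $h$ nodes whose lists have fewer than $64d$ edges, and a vector $p$ that generates a bipartition.

*Case 1: $h\le16kd$.* Start with an empty forest $F$ and process the lists in order. From list $b$, discard each edge whose ends are already connected by $F$ together with the earlier edges of that list. Let $p'_b$ be the number of the first $p_b$ edges that remain, and put $z_b=\lfloor p'_b/d\rfloor$. Add the first $z_bd$ remaining edges to $F$. Keep the next $d-1$ remaining edges, or as many as exist, as the new list $b$. After the last list, contract $F$.

The new system depends only on $z$. It still generates the bipartition, because $F\subseteq G(p)$ and the discarded edges do not affect the components of $G(p)$. Since $F$ is a forest, $\sum_bz_b\le h/d\le16k$. The number of possible vectors $z$ is thus at most $\binom{17k}k\le47^k\le64^{(1-\gamma)k}$, and (5) follows.

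*Case 2: $h>16kd$.* We may assume that every node meets an edge, since otherwise at most one bipartition is generated. The degrees sum to less than $128kd<8h$, so fewer than $h/4$ nodes have degree above $32$. At most $2kd<h/8$ nodes meet one of the first $d$ edges of a list. Call the nodes of neither kind *good*. There are more than $5h/8>10kd$ of them.

For a good node $v$, let $C(v)$ be the set of lists having an edge at $v$. Then $1\le|C(v)|\le32$. Each list meets fewer than $128d$ nodes, so $C(v)$ intersects $C(v')$ for at most $4096d$ good nodes $v'$. A greedy choice therefore gives good nodes $v_1,\dots,v_j$ with pairwise disjoint sets $C(v_i)$, where $10k/4096\le j\le k$.

Set aside the at most $k$ bipartitions in which some $\{v_i\}$ is a part. If $p$ generates any other bipartition, then no $v_i$ is isolated in $G(p)$. Put $z_b=\lfloor p_b/d\rfloor\in\{0,\dots,63\}$. Then $z$ has a nonzero entry in each $C(v_i)$, so the number of possible vectors $z$ is at most

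$$64^k(1-64^{-32})^j\le64^{(1-\gamma)k}.$$

For fixed $z$, contract the first $z_bd$ edges of each list $b$ and keep only the next $d-1$. This shows that at most $\beta(d)$ bipartitions correspond to $z$, and (5) follows again. □

*Proof (of Theorem 3).* For every pair $(b,e)$ with $c^b(e)>0$, draw an independent exponential variable $\xi_{b,e}$ of rate $c^b(e)$. Form list $b$ by sorting these edges by $\xi_{b,e}$ and dropping each edge that closes a cycle with earlier edges of the same list. Every list then has fewer than $n$ edges.

Let $X$ be supported at $\mu$. Let a time $x$ increase from $0$, and insert edge $e$ as soon as $\xi_{b,e}\le\mu_bx$ for some $b$. The insertion times are independent and exponential with rates $c_\mu(e)$. So the components merge exactly as in the random contraction algorithm for $c_\mu$. When two components remain, they are $X$ and $V\setminus X$ with probability at least $\binom n2^{-1}$ [15].

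At every time, the components are those of some $G(p)$. Thus each supported cut is generated with probability at least $\binom n2^{-1}$. Taking expectations, the number of supported cuts is at most $\binom n2\beta(n)$, and Lemma 3 completes the proof. □
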